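# Residue-based Variable Aggregation for Mixed-Integer Convex Optimization with General Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable aggregation replaces the identical blocks of a mixed-integer convex problem by their sum. Exact aggregated formulations are known for structured blocks with binary variables. They contain general integer variables, however, so the step cannot simply be repeated when identical units form identical plants. We ask how many integer variables are needed to aggregate copies of an arbitrary bounded mixed-integer convex set with $k$ general integer variables. The worst-case answer lies between $2^k-1$ and $2^k(k\lceil\log_2k\rceil+1)-1$. The upper bound is independent of the number of copies, the ranges of the integer variables and the number of continuous variables. It comes from a perspective formulation whose continuous relaxation is the convex hull. The formulation groups the copies by the residues of their integer variables modulo $q_1,\dots,q_k$. For powers of one prime, we prove that this grouping is always exact if and only if $\sum_j1/q_j\le1$. As a consequence, mixed-integer linear programs with many identical blocks are fixed-parameter tractable in $k$ and the number of block types, with no restriction on the continuous variables or the linking constraints.

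## 1. Introduction

Many planning models consist of a few types of blocks, each present in many identical copies and linked by resource constraints. Permuting the copies maps solutions to solutions, so a branch-and-bound solver may examine the same solution many times (Margot, 2010). Variable aggregation removes this symmetry by keeping only sums over the copies. It is exact if every feasible sum can be split back into feasible blocks.

Knueven et al. (2018) studied exact aggregation in unit commitment through a mixed-integer version of the integer decomposition property. Wu et al. (2026) treated convex blocks in which the binary variables satisfy a totally unimodular system and each of them switches its own group of continuous variables. They proved that a perspective formulation in the summed variables is exact and describes the convex hull.

Their construction turns binary variables into general integer variables, so its output lies outside the class of its inputs. This matters when symmetry is nested. If each of many identical plants contains identical units that share a grid connection, the units can be aggregated, but the symmetry among the plants remains. We therefore ask:

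> Can arbitrarily many copies of a mixed-integer convex set with $k$ general integer variables be aggregated exactly with a number of integer variables that depends on $k$ alone? If so, how many are needed?

The closest earlier work concerns pure integer blocks and was motivated by bin packing. Goemans and Rothvoss (2020) gave a polynomial algorithm for fixed $k$. Koana and Kumabe (2026) proved fixed-parameter tractability by partitioning the configurations according to their remainders modulo $k$. The convex hull of each of the $k^k$ classes has the integer decomposition property. Jansen, Ohnesorge and Schumacher (2026) gave a constructive algorithm that also admits convex costs, with parameter dependence $2^{2^{O(k)}}$ for bin packing. The relevant geometric fact is that the $q$-th dilate of a $k$-dimensional lattice polytope has the integer decomposition property for $q\ge k-1$ (Bruns et al., 1997).

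Continuous variables obstruct this approach. The usual proof of the dilation theorem starts from a Carathéodory representation with $k+1$ terms. With $d$ continuous variables there are $d+k+1$ terms, and $d$ grows with the numbers of periods, scenarios and nonlinear linking constraints. Moreover, the dilation theorem becomes false already for $d=1$, as Theorem 4 shows. We keep the residue partition of Koana and Kumabe, and replace the dilation theorem by a splitting lemma in which $d$ plays no role. The lemma is derived from the zero-sum theorem of Olson (1969).

We obtain three results.

- For moduli $q_1,\dots,q_k$ that are powers of one prime, aggregation by residues is exact for all bounded mixed-integer convex blocks if and only if $\sum_j1/q_j\le1$ (Theorems 2 and 4).
- The worst-case number of integer variables needed for exact aggregation is $2^{k+O(\log k)}$ (Theorem 5).
- Mixed-integer linear programs with $T$ block types and multiplicities encoded in binary are fixed-parameter tractable in $(T,k)$ (Theorem 6). With unrestricted numbers of continuous variables and linking constraints, we know of no earlier polynomial algorithm even for fixed $T$ and $k$.

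Section 2 states the problem, Section 3 gives the formulation, and Section 4 examines how far it can be improved. Sections 5 and 6 contain the applications, and Section 7 concludes. The proofs are in the appendices.

Superscripts on vectors index their entries, and subscripts index families of vectors. We write $\mathbb M=\mathbb R^d\times\mathbb Z^k$. Points of $\mathbb R^{d+k}$ are written $z=(x,y)$ or $Z=(X,Y)$. The cyclic group of order $n$ is $\mathbb Z_n$.

## 2. Problem formulation

We use the two scaling operations of Wu et al. (2026) and the notion of representability of Lubin et al. (2022).

**Definition 1.** Let $F$ be a nonempty set. For an integer $r\ge0$, $r\otimes F$ is the set of sums of $r$ points of $F$, with $0\otimes F=\{0\}$. For a real number $r\ge0$, $r\odot F=\{rz\mid z\in F\}$.

**Definition 2.** A *block with $k$ integer variables* is a nonempty set $\Omega=K\cap\mathbb M$, where $K\subseteq\mathbb R^{d+k}$ is compact and convex, $k\ge1$, and $d\ge0$ is arbitrary.

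**Definition 3.** A *formulation of a set $S$ with $n$ integer variables* is a closed convex set $Q$ such that $S$ is a coordinate projection of the set of points of $Q$ whose last $n$ coordinates are integers. The least such $n$ is $\operatorname{rank}(S)$.

Given blocks $\Omega_t=K_t\cap\mathbb M$ and positive integer multiplicities $N_t$ for $t=1,\dots,T$, consider

$$
\text{(P0)}\qquad
\min\Big\{\sum_{t=1}^T\sum_{i=1}^{N_t}c_t^\top z_{ti}\ \Big|\ \sum_{t=1}^T\sum_{i=1}^{N_t}A_tz_{ti}\le b,\quad z_{ti}\in\Omega_t\Big\}.
$$

Finite convex block costs and block-separable convex linking constraints fit this form after bounded epigraph variables are added to $K_t$. This increases $d$ and leaves $k$ unchanged.

Problem (P0) depends on the copies of type $t$ only through their sum, which ranges over $N_t\otimes\Omega_t$. Our question concerns

$$
\rho(k)=\sup\{\operatorname{rank}(r\otimes\Omega)\mid r\ge1,\ \Omega\text{ is a block with }k\text{ integer variables}\}.
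$$

Let $V$ be the finite set of vectors $y$ that occur in $\Omega$. Keeping all copies uses $rk$ integer variables. The configuration formulation counts the copies assigned to each $v\in V$ and uses $|V|$ integer variables. Neither number is bounded in terms of $k$.

Requiring only the total $Y$ to be integral is insufficient, even when the convex hull is known.

**Example 1.** Let $y\in\{0,1\}^2$, $0\le x^1\le\min\{y^1,y^2\}$ and $0\le x^2\le\min\{1,y^1+y^2\}$. Thus one product needs both units of a plant, while the other can be made by either unit and passes through a shared outlet. Two plants with $Y=(1,1)$ satisfy either $X\le(1,1)$ or $X\le(0,2)$, and both corners are attained. Their midpoint has integral $Y$ but does not belong to $2\otimes\Omega$.

## 3. Integration of residue classes with variable aggregation

Fix positive integers $q_1,\dots,q_k$. We write $y\equiv a$ if $q_j$ divides $y^j-a^j$ for every $j$.

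**Assumption 1.** The moduli are powers of one prime $p$, with $p^0=1$ allowed, and

$$
\frac1{q_1}+\dots+\frac1{q_k}\le1. \tag{1}
$$

For example, all moduli may equal $2^{\lceil\log_2k\rceil}$. The key step extracts one unit of weight, with an integral barycenter, from any sufficiently heavy family of congruent points.

**Lemma 1.** *Under Assumption 1, let $y_1,\dots,y_n\in\mathbb Z^k$ satisfy $y_i\equiv a$, and let $\lambda_1,\dots,\lambda_n\ge0$ be real numbers with $\sum_i\lambda_i\ge2$. Then there are real numbers $\theta_i$ such that*

$$
0\le\theta_i\le\lambda_i,\qquad\sum_i\theta_i=1,\qquad\sum_i\theta_iy_i\in\mathbb Z^k.
$$

*Proof.* See Appendix A.

The number $n$ is unrestricted and the points may repeat. Since the lemma splits the weights themselves, any continuous coordinates attached to the points can be carried along.

**Theorem 1.** *Under Assumption 1, let $a\in\mathbb Z^k$, and let $C$ be the convex hull of a nonempty set of points $(x,y)\in\mathbb M$ with $y\equiv a$. Then $C$ has the mixed-integer decomposition property: for every integer $m\ge0$,*

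$$
(m\odot C)\cap\mathbb M=m\otimes(C\cap\mathbb M).
$$

*Proof.* See Appendix B.

Now let $\Omega=K\cap\mathbb M$ be a block and $r\ge1$ an integer. Let $\mathcal A$ be the set of residues $a$, with $0\le a^j<q_j$, for which $V_a=\{v\in V\mid v\equiv a\}$ is nonempty. Put

$$
C_a=\operatorname{conv}\{(x,y)\in\Omega\mid y\equiv a\},
$$

and define

$$
\Omega^{\rm res}=\Big\{\sum_{a\in\mathcal A}(X_a,Y_a)\ \Big|\ (X_a,Y_a)\in m_a\odot C_a,\ \ m_a\ge0,\ \ \sum_am_a=r,\ \ (m_a,Y_a)\in\mathbb Z^{1+k}\Big\}. \tag{2}
$$

**Theorem 2.** *Under Assumption 1, $\Omega^{\rm res}=r\otimes\Omega$ for every block $\Omega$ and every $r\ge1$.*

*Proof.* See Appendix B.

The copies recovered from $(X_a,Y_a)$ need not have residue $a$. They are feasible because $C_a\subseteq K$.

To write (2) in closed form, suppose $K=\{z\mid h_l(z)\le0,\ l\in\mathcal H\}$ with finite convex functions $h_l$. Let $H_l$ be the perspective of $h_l$. That is, $H_l(z,\lambda)=\lambda h_l(z/\lambda)$ for $\lambda>0$, $H_l(0,0)=0$, and $H_l=+\infty$ elsewhere. The standard description of the convex hull of a union (Ceria and Soares, 1999) turns (2) into

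$$
\begin{aligned}
&(X,Y)=\sum_{v\in V}(W_v,\lambda_vv),\qquad\sum_{v\in V}\lambda_v=r,\\
&H_l\big((W_v,\lambda_vv),\lambda_v\big)\le0,\quad\lambda_v\ge0&&(v\in V,\ l\in\mathcal H),\\
&\sum_{v\in V_a}\lambda_v\,(1,v)\in\mathbb Z^{1+k}&&(a\in\mathcal A).
\end{aligned} \tag{3}
$$

Indeed, the perspective constraints say that $(W_v/\lambda_v,v)\in K$ if $\lambda_v>0$, and that $W_v=0$ if $\lambda_v=0$. The partial sum over $V_a$ therefore ranges over $m_a\odot C_a$, where $m_a=\sum_{v\in V_a}\lambda_v$.

System (3) is the configuration formulation with every configuration count $\lambda_v$ made continuous. Only $k+1$ sums per residue class remain integral. Applying it to each block type gives an exact reformulation of (P0) in which no variable refers to an individual copy.

## 4. Tightness of the reformulation

We consider in turn the continuous relaxation, the condition on the moduli, and the number of integer variables.

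### 4.1. Convex hull

**Theorem 3.** *For any moduli, dropping the integrality constraints in (2) yields $r\odot\operatorname{conv}(\Omega)=\operatorname{conv}(r\otimes\Omega)$.*

*Proof.* See Appendix C.

The resulting lower bound for (P0) is therefore the one obtained by convexifying every copy separately.

### 4.2. Necessity of the condition on the moduli

**Theorem 4.** *Let $q_1,\dots,q_k$ be positive integers that violate (1). There is a block with one continuous variable, defined by $k+2$ linear inequalities, such that $\Omega^{\rm res}\ne r\otimes\Omega$ for every $r\ge k$.*

*Proof.* See Appendix D.

For a common prime-power modulus $q$, the formulation is thus always exact precisely when $q\ge k$. For pure integer blocks, $q\ge k-1$ suffices. The first continuous variable raises the threshold to $k$, and further continuous variables do not change it.

One could also group the copies by the cosets of any sublattice of finite index in $\mathbb Z^k$. By the Smith normal form, a unimodular change of the integer variables turns such a sublattice into $q_1\mathbb Z\times\dots\times q_k\mathbb Z$. This has three consequences.

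- Theorems 2 and 4 decide exactness for every sublattice of prime-power index.
- By (1) and the arithmetic–geometric mean inequality, a sublattice that is exact for all blocks has index at least $k^k$. This index is attained when $k$ is a prime power.
- The common prime in Assumption 1 cannot simply be dropped. The moduli $(2,3)$ satisfy (1), but their Smith normal form $(1,6)$ violates it.

### 4.3. The number of integer variables

Although $k^k$ classes are unavoidable, few of them are needed at the same time. The next lemma is the parity exchange of Eisenbrand and Shmonin (2006), applied to mixed-integer points.

**Lemma 2.** *Every point of $r\otimes\Omega$ is a sum of $r$ points $(x_i,y_i)\in\Omega$ such that $y_i=y_{i'}$ whenever $y_i$ and $y_{i'}$ are congruent modulo $2$.*

*Proof.* See Appendix E.

Let $k\ge2$, $e=\lceil\log_2k\rceil$ and $q_1=\dots=q_k=2^e$. For $s\in\{0,1\}^k$, let $\mathcal A_s$ consist of the residues in $\mathcal A$ that are congruent to $s$ modulo $2$. Let $\beta(a)\in\{0,1\}^{k(e-1)}$ list the binary digits of the entries of $a$, omitting the least significant digit of each entry.

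Define $\Omega^{\rm par}$ from (2) as follows. Drop the integrality constraints, add continuous variables $\tau_a\ge0$, and require for every nonempty $\mathcal A_s$ that

$$
\sum_{a\in\mathcal A_s}\tau_a=1,\qquad m_a\le r\tau_a\quad(a\in\mathcal A_s),\qquad\sum_{a\in\mathcal A_s}\big(m_a,\,Y_a,\,\tau_a\beta(a)\big)\in\mathbb Z^{1+ke}. \tag{4}
$$

These constraints select one residue per parity class and let all residues of that class share the same integer variables. This gives our main result.

**Theorem 5.** *For $k\ge2$, we have $\Omega^{\rm par}=r\otimes\Omega$, and the continuous relaxation of this formulation is $\operatorname{conv}(r\otimes\Omega)$. For every $k\ge1$,*

$$
2^k-1\ \le\ \rho(k)\ \le\ 2^k\big(k\lceil\log_2k\rceil+1\big)-1.
$$

*The lower bound holds already for blocks with $k$ binary variables and one continuous variable.*

*Proof.* See Appendix E.

In the worst case, integer variables of arbitrary range therefore cost at most a factor $O(k\log k)$ more to aggregate than binary variables.

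## 5. Application to identical plants of identical units

Consider a plant with $k$ classes of units, where class $j$ contains $n_j$ identical units. Each unit has one binary decision, such as whether it is built. A selected unit chooses an operating vector from a nonempty compact convex set $\Lambda_j$, and an unselected unit contributes zero. The operating vector may contain outputs and costs over any number of periods and scenarios, and $\Lambda_j$ may include ramp limits.

Aggregation within the plant, as in Wu et al. (2026), replaces class $j$ by a count $y^j$ and a total $x_j\in y^j\odot\Lambda_j$. Let a closed convex set $G$ describe restrictions shared by the whole plant, such as a connection limit or an emission cap. The plant is then described by

$$
\Omega=\big\{(x_1,\dots,x_k,y)\in G\ \big|\ x_j\in y^j\odot\Lambda_j,\ \ 0\le y^j\le n_j,\ \ y\in\mathbb Z^k\big\}.
$$

Without the integrality constraint this set is compact and convex, so $\Omega$ is a block whenever it is nonempty. Theorem 5 therefore aggregates any number of such plants.

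For $k=1$, the total number of selected units is the only integer variable required. For $k=2$, the plants are grouped by whether each of their two counts is even or odd. For each of the four groups, the number of plants and the two totals of selected units must be integral. The numbers of plants have a known sum, which leaves 11 integer variables.

For 100 plants, each with two classes of 30 units, the counts are as follows.

| Formulation | Integer variables |
|---|---|
| Individual units | 6000 |
| Aggregation within each plant | 200 |
| Configuration formulation | up to 961 |
| Formulation (3) with $q_1=q_2=2$ | 11 |

The saving concerns integer variables only, since (3) still has one perspective copy per configuration. The method is intended for blocks with few integer decisions and many continuous ones.

## 6. Application to high-multiplicity mixed-integer linear programming

The configurations need not be listed in order to solve (P0). Linear optimization over $C_a$ is a mixed-integer program with only $k$ integer variables, so these sets can be handled by oracles. The overall scheme follows the pure integer case. Theorem 1 makes it valid in the presence of continuous variables.

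**Theorem 6.** *Suppose the data of (P0) are rational, each $K_t$ is a polytope given by linear inequalities, and each block has at most $k$ integer variables. Let $L$ be the input length, with the multiplicities $N_t$ encoded in binary. In time*

$$
2^{(T2^k)^{O(1)}}\,L^{O(1)},
$$

*one can either establish infeasibility or find an optimal solution, given as a list of block solutions with multiplicities.*

*Proof.* See Appendix F.

The numbers of continuous variables, block constraints and linking constraints enter only through $L$, as do the sizes of the coefficients.

A doubly exponential dependence on $k$ is necessary under the Exponential Time Hypothesis. The case $T=1$, $d=0$ contains bin packing with $k$ item sizes, for which Jansen, Ohnesorge and Pirotton (2026) exclude the running time $L^{2^{o(k)}}$.

## 7. Conclusion

Copies of any bounded mixed-integer convex set with $k$ integer variables can be aggregated exactly with $2^{k+O(\log k)}$ integer variables, while the continuous relaxation remains the convex hull. No total unimodularity or separability within a block is required, and the base $2$ is optimal.

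Two questions remain open. One is the factor $O(k\log k)$ between the bounds in Theorem 5. The other is whether (1), applied to the Smith normal form, is sufficient for sublattices whose index is not a prime power. Our results are theoretical, and we have not tested the formulations in a solver.

## Appendix A. Proof of Lemma 1

We use the following theorem.

**Olson's theorem** (Olson, 1969). *Let $g_1,\dots,g_s$ be powers of one prime. Every sequence of $1+\sum_j(g_j-1)$ elements of $\mathbb Z_{g_1}\oplus\dots\oplus\mathbb Z_{g_s}$ has a nonempty subsequence with sum zero.*

We control the length of the subsequence by an extra coordinate. This is a standard device in zero-sum theory (see Gao and Geroldinger, 2006).

Write $y_i^j=a^j+q_ju_i^j$ with $u_i\in\mathbb Z^k$. Let $M\ge\max_jq_j$ be a power of $p$, and consider the group

$$
\Gamma=\mathbb Z_{M/q_1}\oplus\dots\oplus\mathbb Z_{M/q_k}\oplus\mathbb Z_M.
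$$

By (1), the sequence length required by Olson's theorem is

$$
D=1+\sum_{j=1}^k\Big(\frac M{q_j}-1\Big)+(M-1)\le2M-k<2M.
$$

For each $i$, list the image of $(u_i,1)$ in $\Gamma$ exactly $\lceil M\lambda_i\rceil$ times. The list has at least $2M$ terms. Keep any $D$ of them and take a nonempty zero-sum subsequence. Let $n_i$ be the number of its terms that come from index $i$.

The last coordinate shows that $M$ divides $\sum_in_i$. Since $0<\sum_in_i\le D<2M$, we have $\sum_in_i=M$. Coordinate $j$ shows that $M/q_j$ divides $\sum_in_iu_i^j$. Hence the numbers $\theta_i(M)=n_i/M$ satisfy

$$
0\le\theta_i(M)\le\lambda_i+\frac1M,\qquad\sum_i\theta_i(M)=1,
$$

and, for every $j$,

$$
\sum_i\theta_i(M)\,y_i^j=a^j+\frac{q_j}M\sum_in_iu_i^j\in\mathbb Z.
$$

Let $M$ tend to infinity through the powers of $p$. The vectors $\theta(M)$ lie in the unit simplex, so a subsequence converges to some $\theta$. Then $0\le\theta_i\le\lambda_i$ and $\sum_i\theta_i=1$. Since $\mathbb Z^k$ is closed, also $\sum_i\theta_iy_i\in\mathbb Z^k$. ∎

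## Appendix B. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** A sum of $m$ points of $C\cap\mathbb M$ lies in $\mathbb M$, and it lies in $m\odot C$ by convexity. We prove the reverse inclusion by induction on $m$. The cases $m=0,1$ are immediate.

Let $m\ge2$ and $Z\in(m\odot C)\cap\mathbb M$. Write $Z$ as a finite sum $\sum_i\lambda_iz_i$, where the $z_i=(x_i,y_i)$ belong to the set generating $C$, $\lambda_i\ge0$, and $\sum_i\lambda_i=m$. Take $\theta$ from Lemma 1 and put $z=\sum_i\theta_iz_i$. Then $z\in C\cap\mathbb M$, and

$$
Z-z=\sum_i(\lambda_i-\theta_i)z_i\in\big((m-1)\odot C\big)\cap\mathbb M.
$$

The induction hypothesis applies to $Z-z$. ∎

**Proof of Theorem 2.** Given $r$ points of $\Omega$, let $m_a$ be the number of those with residue $a$, and let $(X_a,Y_a)$ be their sum. These values satisfy (2), so $r\otimes\Omega\subseteq\Omega^{\rm res}$.

Conversely, take values satisfying (2). By Theorem 1, each $(X_a,Y_a)$ is a sum of $m_a$ points of $C_a\cap\mathbb M$. Since $K$ is convex, $C_a\cap\mathbb M\subseteq K\cap\mathbb M=\Omega$. Summing over $a$ gives a sum of $r$ points of $\Omega$. ∎

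## Appendix C. Proof of Theorem 3

Without integrality, $r^{-1}\sum_a(X_a,Y_a)$ ranges over all convex combinations of one point from each $C_a$. As the sets $C_a$ are convex, these combinations form $\operatorname{conv}(\bigcup_aC_a)=\operatorname{conv}(\Omega)$. The relaxation is therefore $r\odot\operatorname{conv}(\Omega)$. Taking convex hulls in

$$
r\odot\Omega\subseteq r\otimes\Omega\subseteq r\odot\operatorname{conv}(\Omega)
$$

shows that it equals $\operatorname{conv}(r\otimes\Omega)$. ∎

## Appendix D. Proof of Theorem 4

Put $\sigma=\sum_j1/q_j$. Since $1<\sigma\le k$, we have $k\ge2$. Define

$$
K=\Big\{(x,y)\in\mathbb R^{1+k}\ \Big|\ x\ge0,\quad y^j\ge q_jx\ \ (j=1,\dots,k),\quad\sum_j\frac{y^j}{q_j}\le1+(k-1)x\Big\}.
$$

The inequalities imply $kx\le1+(k-1)x$, so $x\le1$ and $K$ is compact. Let $\Omega=K\cap\mathbb M$, and choose

$$
0<\varepsilon<\min\Big\{\frac{\sigma-1}{k-1},\ \frac1{q_1},\dots,\frac1{q_k}\Big\}.
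$$

If $(x,y)\in\Omega$ and $x>0$, then every $y^j$ is a positive integer. The last inequality gives $x\ge(\sigma-1)/(k-1)>\varepsilon$. Hence no point of $r\otimes\Omega$ has $X=\varepsilon$.

On the other hand, $\Omega$ contains the origin, the points $(0,q_j\mathbf e_j)$ with $\mathbf e_j$ the $j$-th unit vector, and the point $(1,(q_1,\dots,q_k))$. All of them have residue $0$. Moreover,

$$
(\varepsilon,(1,\dots,1))=\varepsilon\,(1,(q_1,\dots,q_k))+\sum_j\Big(\frac1{q_j}-\varepsilon\Big)(0,q_j\mathbf e_j).
$$

The weights are nonnegative and sum to $\sigma-(k-1)\varepsilon\le k\le r$. Placing the remaining weight on the origin shows that this point lies in $r\odot C_0$. Its $Y$-part is integral, so it belongs to $\Omega^{\rm res}$, with $m_0=r$. ∎

## Appendix E. Proofs of Lemma 2 and Theorem 5

**Proof of Lemma 2.** Among all representations of the given point, choose one that minimizes the nonnegative integer $\sum_i\|y_i\|^2$. Suppose $y_i\ne y_{i'}$ are congruent modulo $2$. The midpoint of $(x_i,y_i)$ and $(x_{i'},y_{i'})$ lies in $K\cap\mathbb M=\Omega$. Replacing both points by this midpoint preserves the sum and decreases $\sum_i\|y_i\|^2$ by $\|y_i-y_{i'}\|^2/2>0$, a contradiction. ∎

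**Proof of Theorem 5.**

*Exactness.* Let $k\ge2$, and take a feasible solution of the system defining $\Omega^{\rm par}$. Fix a nonempty $\mathcal A_s$. The vectors $\beta(a)$, $a\in\mathcal A_s$, are distinct vertices of a unit cube. Their convex combination $\sum_a\tau_a\beta(a)$ is integral, so it is itself a vertex. Hence $\tau_a=1$ for exactly one $a\in\mathcal A_s$.

For every other $a\in\mathcal A_s$ we get $m_a=0$, and thus $(X_a,Y_a)=0$. By (4), every pair $(m_a,Y_a)$ is then integral. So $\Omega^{\rm par}\subseteq\Omega^{\rm res}=r\otimes\Omega$.

Conversely, represent a point of $r\otimes\Omega$ as in Lemma 2 and group the summands by residue. At most one residue of each $\mathcal A_s$ is used. Set $\tau_a=1$ for that residue, or for an arbitrary member of $\mathcal A_s$ if none is used, and set the other $\tau_a$ to zero. Then (4) holds.

*Relaxation.* For any real $m_a\ge0$ with sum $r$, one can choose $\tau_a\ge m_a/r$ with $\sum_{a\in\mathcal A_s}\tau_a=1$ for every nonempty $\mathcal A_s$. The linear constraints in (4) therefore do not change the relaxation of (2), and Theorem 3 applies.

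*Upper bound.* The set $\{(Z,m)\mid0\le m\le r,\ Z\in m\odot C_a\}$ is the convex hull of the origin and the compact set $r\odot(C_a\times\{1\})$. It is therefore compact and convex. Introducing a variable for each sum required to be integral gives a formulation in the sense of Definition 3.

For $k\ge2$ there are at most $2^k(1+ke)$ such variables. The counts $\sum_{a\in\mathcal A_s}m_a$ add up to $r$, so one of them need not be declared integral. For $k=1$, apply Theorem 2 with $q_1=1$. There is one class, its count is $r$, and $Y$ is the only integer variable.

*Lower bound.* We use the midpoint argument of Lubin et al. (2022). Let $n=2^k-1$, $r\ge n$ and $B=2r+1$. Enumerate $\{0,1\}^k$ as $v_0,\dots,v_n$. Put $z_i=(B^i,v_i)$ and $K=\operatorname{conv}\{z_0,\dots,z_n\}$. Since the $v_i$ are the vertices of the unit cube, $\Omega=\{z_0,\dots,z_n\}$.

For $J\subseteq\{1,\dots,n\}$, let

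$$
Z_J=(X_J,Y_J)=(r-|J|)z_0+\sum_{i\in J}z_i\in r\otimes\Omega.
$$

Suppose $J\ne J'$ and the midpoint of $Z_J$ and $Z_{J'}$ lies in $r\otimes\Omega$. Then $X_J+X_{J'}=\sum_i2m_iB^i$ for integers $0\le m_i\le r$. On both sides the coefficients of the powers of $B$ lie between $0$ and $2r<B$, so they agree. For $i$ in the symmetric difference of $J$ and $J'$, this gives $1=2m_i$, which is impossible.

Now take any formulation of $r\otimes\Omega$ and lift each of the $2^n$ points $Z_J$ to a feasible solution. If there were fewer than $n$ integer variables, two lifts would agree modulo $2$ in all of them. Their midpoint would be feasible, contrary to the preceding paragraph. Hence $\operatorname{rank}(r\otimes\Omega)\ge2^k-1$. ∎

## Appendix F. Proof of Theorem 6

Call a rational polytope *well described* if a bound on the encoding length of its vertices is part of the input. We use two standard results.

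**(F1)** For well-described polytopes, exact linear optimization and strong separation are oracle-polynomially equivalent. With either oracle, a rational point of the polytope can be written as a convex combination of affinely independent vertices in oracle-polynomial time (Grötschel et al., 1988, Theorems 6.4.9 and 6.5.11).

**(F2)** A rational mixed-integer linear program with $n$ integer variables can be solved in time $2^{n^{O(1)}}$ times a polynomial in its encoding length (Lenstra, 1983). The same bound holds, in oracle time, for finding an integer point of a well-described polytope in $\mathbb R^n$ given by a strong separation oracle, or deciding that none exists (Grötschel et al., 1988, Section 6.7; Dadush, 2012, Chapter 7).

After adding integer variables fixed at zero, we may assume that every block has exactly $k\ge2$ of them. Put $e=\lceil\log_2k\rceil$ and $q=2^e<2k$.

*Step 1: oracles for the classes.* For each type $t$ and residue $a$, substitute $y=a+qu$ with $u\in\mathbb Z^k$. By (F2), we can test whether the class is empty, and optimize a linear function over its convex hull $C_{ta}$, in time $2^{k^{O(1)}}$ times a polynomial.

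Every vertex of $C_{ta}$ is a vertex of a slice of $K_t$ at an integer vector $y$, so it has encoding length $L^{O(1)}$. By (F1), we obtain a separation oracle for

$$
\{(Z,m)\mid0\le m\le N_t,\ Z\in m\odot C_{ta}\}=\operatorname{conv}\big(\{0\}\cup N_t\odot(C_{ta}\times\{1\})\big).
$$

*Step 2: the aggregated problem.* Replace each $N_t\otimes\Omega_t$ by $\Omega_t^{\rm par}$, which is exact by Theorem 5. The continuous relaxation $Q$ of the resulting problem is defined by the polytopes of Step 1 and by explicit linear constraints, including the linking constraints. It therefore has a separation oracle. Its dimension and the encoding lengths of its vertices are polynomial in $q^kL$. The number of integer variables is $n\le T2^k(1+ke)$.

For a rational $\gamma$, intersect $Q$ with the constraint that the objective is at most $\gamma$, and project onto the integer coordinates. By (F1), we can optimize over this projection, and hence separate over it. By (F2), we can decide whether it contains an integer point and find one if it does.

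For each feasible integer assignment, the optimal value over the corresponding slice of $Q$ is a rational number of encoding length polynomial in $q^kL$. A binary search on $\gamma$ with polynomially many steps therefore finds an optimal integer assignment or establishes infeasibility. Linear optimization over the slice gives optimal values $(Z_{ta},m_{ta})$. As shown in Appendix E, these satisfy $m_{ta}\in\mathbb Z$ and $Z_{ta}\in\mathbb M$.

*Step 3: disaggregation.* Fix $(t,a)$ with $m_{ta}>0$. By (F1), write $Z_{ta}=\sum_i\lambda_iz_i$ with at most $d+k+1$ vertices $z_i=(x_i,y_i)$ of $C_{ta}$ and nonnegative weights of sum $m_{ta}$. These vertices lie in $\Omega_t$ and have residue $a$. Output each $z_i$ with multiplicity $\lfloor\lambda_i\rfloor$.

The remaining weights $f_i=\lambda_i-\lfloor\lambda_i\rfloor$ have an integral sum $m'\le d+k$, and $\sum_if_iy_i$ is integral. For $j=1,\dots,m'$ in turn, keep the previously found vectors $w_1,\dots,w_{j-1}\in\mathbb Z^k$ fixed. Find $w_j\in\mathbb Z^k$ and real numbers $\theta_{hi}\ge0$, for all $h\le j$, such that

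$$
\sum_{h\le j}\theta_{hi}\le f_i\ \ \text{for all }i,\qquad\sum_i\theta_{hi}=1\ \text{ and }\ \sum_i\theta_{hi}y_i=w_h\ \ \text{for all }h\le j. \tag{5}
$$

This system is feasible. The solution from step $j-1$ leaves nonnegative weights of total $m'-j+1$ whose weighted sum of the $y_i$ is integral. If the total is at least $2$, Lemma 1 supplies the next piece. If it equals $1$, the leftover weights themselves form the last piece.

System (5) has $k$ integer variables. Its encoding length is polynomial in $q^kL$, because the only data carried between steps are the integer vectors $w_h$, which lie in the convex hull of the $y_i$. It can therefore be solved by (F2).

At $j=m'$, comparing totals gives $\sum_h\theta_{hi}=f_i$ for every $i$. The points $\sum_i\theta_{hi}z_i$, $h=1,\dots,m'$, lie in $K_t\cap\mathbb M=\Omega_t$ and complete the decomposition of $Z_{ta}$.

The three steps together take time $2^{(T2^k)^{O(1)}}(q^kL)^{O(1)}=2^{(T2^k)^{O(1)}}L^{O(1)}$. ∎

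## References

Bruns, W., Gubeladze, J., Trung, N.V., 1997. Normal polytopes, triangulations, and Koszul algebras. *Journal für die reine und angewandte Mathematik* 485, 123–160.

Ceria, S., Soares, J., 1999. Convex programming for disjunctive convex optimization. *Mathematical Programming* 86, 595–614.

Dadush, D., 2012. *Integer Programming, Lattice Algorithms, and Deterministic Volume Estimation*. Ph.D. thesis, Georgia Institute of Technology.

Eisenbrand, F., Shmonin, G., 2006. Carathéodory bounds for integer cones. *Operations Research Letters* 34, 564–568.

Gao, W., Geroldinger, A., 2006. Zero-sum problems in finite abelian groups: a survey. *Expositiones Mathematicae* 24, 337–369.

Goemans, M.X., Rothvoss, T., 2020. Polynomiality for bin packing with a constant number of item types. *Journal of the ACM* 67(6), Article 38.

Grötschel, M., Lovász, L., Schrijver, A., 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

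Jansen, K., Ohnesorge, F., Pirotton, L., 2026. A tight double-exponential lower bound for high-multiplicity bin packing.

Jansen, K., Ohnesorge, F., Schumacher, B., 2026. A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328.

Knueven, B., Ostrowski, J., Watson, J.-P., 2018. Exploiting identical generators in unit commitment. *IEEE Transactions on Power Systems* 33, 4496–4507.

Koana, T., Kumabe, S., 2026. High-multiplicity bin packing is FPT. arXiv:2609.16923.

Lenstra, H.W., 1983. Integer programming with a fixed number of variables. *Mathematics of Operations Research* 8, 538–548.

Lubin, M., Vielma, J.P., Zadik, I., 2022. Mixed-integer convex representability. *Mathematics of Operations Research* 47, 720–749.

Margot, F., 2010. Symmetry in integer linear programming. In: *50 Years of Integer Programming 1958–2008*. Springer, 647–686.

Olson, J.E., 1969. A combinatorial problem on finite Abelian groups, I. *Journal of Number Theory* 1, 8–10.

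Wu, J., Li, S., Lu, C., Deng, Z., Fang, S.-C., 2026. Variable aggregation-based perspective reformulation for mixed-integer convex optimization with symmetry. arXiv preprint, February 2026.
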